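# On Symmetric Semidefinite Formulations and a Limit to the Classification of ATSP Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we bound how far formulations for the asymmetric traveling salesman problem (ATSP) can be tightened while remaining symmetric, that is, unchanged when the nodes other than the depot are relabeled. Arbitrary extra variables and semidefinite constraints are allowed. For every large $n$ we construct an instance on $n$ nodes with optimal value 3, whose costs lie in $\{0,1,2\}$ and satisfy the triangle inequality. On this instance, every symmetric semidefinite formulation of size at most $n^{\kappa\log n}$ gives a bound of at most $2+n^{-\kappa}$, where $\kappa>0$ is an absolute constant. For the path version of the problem the two values are 2 and $1+n^{-\kappa}$. The exponent has the right order for these instances, since a symmetric linear formulation of size $n^{O(\log n)}$ is exact on them. We also give a family of instances on which a compact non-symmetric linear formulation is exact, while every compact symmetric semidefinite formulation loses a factor $3/2-o(1)$.

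## 1 Introduction

In this paper we prove a limit to the search for ever tighter compact formulations for the ATSP. The known formulations have been ranked by their linear programming bounds in Öncan et al. [15] and in Godinho, Gouveia and Pesneau [9]. The latter work combines the flows of Claus [6], the position indices of Picard and Queyranne [17] and the precedence inequalities of Sherali et al. [20]. The resulting model, EC-MCF++, dominates the others considered there. All these models are *symmetric*: relabeling the nodes other than the depot only permutes their variables and constraints. (The word will always refer to a model, and never to the costs.) We ask what any further symmetric model can achieve, even if it uses semidefinite constraints.

Let $V=\{1,\dots,n\}$, and let $c_{ij}\ge 0$ be the cost of arc $(i,j)$. We only consider *metric* instances, in which the costs satisfy the triangle inequality. A *tour* is a Hamiltonian circuit, read from the depot 1. A *route* is a Hamiltonian path from node 1 to node $n$. The ATSP asks for a cheapest tour and its path version asks for a cheapest route. The *ratio* of a formulation on an instance is the optimal value divided by the bound that the formulation gives.

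Earlier lower bounds on this ratio are of two kinds. Those of the first kind concern a specific relaxation. The subtour relaxation has a constant worst-case ratio (Svensson et al. [21]), which is at least 2 both for tours (Charikar et al. [4]) and for routes (Friggstad et al. [8]). Watson [22] obtained $3/2$ after one lift-and-project round applied to a weaker form of that relaxation. Cheriyan et al. [5] obtained ratios approaching $1+1/(2t+3)$ after $t$ Sherali-Adams rounds applied to the subtour relaxation, and they note that their solutions are not positive semidefinite. Gutekunst and Williamson [10] showed that several particular semidefinite relaxations have unbounded ratio.

Bounds of the second kind concern all formulations of a given size. Yannakakis [23] proved that exact symmetric linear formulations are exponentially large. Pelleriti and Pokutta [16] recently proved, without assuming symmetry, that linear and semidefinite formulations need exponential size to guarantee the ratio $1.0088$. Following Lee et al. [13], Braun et al. [1] showed that the Lasserre hierarchy in position variables is essentially the best symmetric semidefinite approach to the ATSP. Their result does not say what ratio this hierarchy attains.

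Our main result, Proposition 4.3, is that symmetric semidefinite formulations of size up to $n^{\kappa\log n}$ have worst-case ratio at least $3/2-o(1)$ for tours and $2-o(1)$ for routes. This covers EC-MCF++ strengthened by any number of Lasserre rounds up to a small constant times $\log n$. We also show that the order $\log n$ of the exponent is best possible on our instances (Proposition 5.1). Finally, on a related family, giving up symmetry gains a factor $3/2-o(1)$ that semidefinite constraints cannot gain (Proposition 5.2).

The idea is as follows. In our instances, two laps of a track can visit all the nodes but one, and there are many choices for the missing node. We show that a small symmetric model can hardly tell which of several extra laps visits that node. Its certificate can therefore be extrapolated to the case of no extra lap, where a sum of squares would have to be negative. The main obstacle is that position variables count the nodes exactly, so that opening an extra lap is not a local change.

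Section 2 turns a symmetric formulation into a sum-of-squares certificate. Section 3 describes the instances and removes the obstacle just mentioned. Section 4 proves the lower bound, and Section 5 compares it with two linear models. Section 6 collects the results.

## 2 Symmetric formulations

In Section 2.1 we define the class of models. In the other two subsections we describe the certificates that these models produce.

### 2.1 A generic model

Let $\mathcal L$ be an affine space of real symmetric $R\times R$ matrices, and let $\pi$ be an affine map from $\mathcal L$ to the space of the arc variables. Consider the model P:

$$\text{minimize } \sum_{i\ne j}c_{ij}x_{ij}\quad\text{subject to}\quad x=\pi(X),\quad X\in\mathcal L,\quad X\succeq0. \tag{1}$$

We call P a *formulation of size $R$* for tours (or routes) if the incidence vector of every tour (or route) is a feasible $x$. Its *bound* $v(\mathrm P)$ is the infimum in (1). The constraints do not depend on the costs. A formulation is *compact* if its size is polynomial in $n$.

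Let $\Gamma$ be the group of permutations of $V$ that fix 1 and $n$. We say that P is *symmetric* if there is a homomorphism $\rho:\Gamma\to GL_R(\mathbb R)$ such that, for all $g\in\Gamma$ and all feasible $X$,

$$\rho(g)X\rho(g)^{\mathsf T}\in\mathcal L\qquad\text{and}\qquad \pi\big(\rho(g)X\rho(g)^{\mathsf T}\big)=g\cdot\pi(X).$$

This is the notion of equivariance of Fawzi et al. [7]. The matrices $\rho(g)$ need not be permutation matrices. Fixing node $n$ only weakens the requirement, and it lets us treat tours and routes together.

A linear model takes the form (1) when the slacks of its inequalities, including $x\ge0$, are placed on the diagonal of $X$. In this way the compact models of [9] are symmetric formulations of size $O(n^4)$.

In what follows, logarithms are in base 2, norms are Euclidean, and the constants in $O(\cdot)$ are absolute. We write $[N]=\{1,\dots,N\}$. A scalar or vector function of several finite-valued variables has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ of the variables. The degree of a product or inner product is at most the sum of the degrees. Identifying a subset with its incidence vector, we have

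$$\sum_{K\subseteq[N]}(-1)^{|K|}f(K)=0\qquad\text{if } f \text{ has degree less than } N, \tag{2}$$

since each summand of $f$ ignores some variable.

### 2.2 Position-based certificates

We write a route as $\tau=(\tau_1,\dots,\tau_n)$, where $\tau_h$ is the node in position $h$. Degrees refer to the variables $\tau_h$. We denote the cost of the route by $c(\tau)$. The next result follows the approach of [1, 7]; we prove the version that we need.

**Proposition 2.1** *Let $d\ge1$ and $n\ge4(d+1)^4$. Let P be a symmetric formulation of size at most $n^{d/4}$. Suppose that $v(\mathrm P)\ge\theta$ if P is for routes, or that $v(\mathrm P)\ge\theta+c_{n1}$ if P is for tours. Then there is a vector function $F$ of degree at most $d$ such that*

$$c(\tau)-\theta=\|F(\tau)\|^2\qquad\text{for every route }\tau. \tag{3}$$

**Proof.** In the case of tours, we identify a route with the tour obtained by adding arc $(n,1)$. The routes are the sequences $\tau_h=g(h)$ with $g\in\Gamma$. Let $X_0$ be a feasible matrix representing the route $(1,\dots,n)$. Then $X_g=\rho(g)X_0\rho(g)^{\mathsf T}$ is feasible and represents the route $g$.

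Restrict (1) to the affine hull of the $X_g$, and regard these matrices as acting on the sum of their ranges. Their average is positive definite on this space, so the restricted program is strictly feasible. Its value is at least $v(\mathrm P)$. By semidefinite duality there are $U\succeq0$ and $\mu\ge0$ such that

$$c(g)-\theta=\mu+\langle U,X_g\rangle=\mu+\big\|U^{1/2}\rho(g)X_0^{1/2}\big\|^2 ,$$

where the last norm is the Frobenius norm. Thus $c-\theta$ is the squared norm of a vector whose entries are constants or linear combinations of matrix coefficients of $\rho$.

The irreducible representations of $\Gamma$ are indexed by the Young diagrams with $n-2$ cells. We use three standard facts (see Sagan [18]):

1. The dimension of a representation is the number of standard tableaux of its diagram.
2. A diagram with at most $d$ cells outside its first row occurs in the permutation representation on ordered $d$-tuples. Its matrix coefficients therefore have degree at most $d$.
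3. Transposing a diagram multiplies the representation by the sign.

Put $k=d+1$. Consider a diagram with at least $k$ cells outside its first row and at least $k$ outside its first column. After a possible transposition, its first row has length $\ell\ge\sqrt{n-2}$. Take a subdiagram consisting of this row and $k$ further cells. Place $1,\dots,k$ at the start of the row, and choose any $k$ of the next $\ell$ numbers for the further cells. Each choice can be completed to a standard tableau of the whole diagram. The dimension is therefore at least

$$\binom{\ell}{k}\ge\big(\sqrt{n-2}/k\big)^k\ge n^{k/4}>R ,$$

and such a diagram does not occur in $\rho$.

It follows that $c-\theta=\|F_1+\operatorname{sgn}\cdot F_2\|^2$, with $F_1$ and $F_2$ of degree at most $d$. Let

$$E=c-\theta-\|F_1\|^2-\|F_2\|^2=2\operatorname{sgn}\cdot\langle F_1,F_2\rangle .$$

The first expression has degree at most $2d$. Hence $E^2$ is the sign times a function of degree at most $4d$. Fixing the nodes in $4d$ positions leaves at least two positions free, and exchanging these reverses the sign. So $\sum_gE(g)^2=0$, and $F=(F_1,F_2)$ satisfies (3). □

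### 2.3 Type-based certificates

Suppose now that every node has a *type*, and that the cost of an arc depends only on the types of its ends. A *word* is a sequence $w=(w_1,\dots,w_n)$ of types, and its cost is $c(w)=\sum_{h<n}c(w_h,w_{h+1})$. A word is *legal* if it is the sequence of types of some route.

**Proposition 2.2** *If (3) holds with $F$ of degree at most $d$, then there is a vector function $\hat F$ on all words, of degree at most $2d$, such that $c(w)-\theta=\|\hat F(w)\|^2$ for every legal word $w$.*

**Proof.** Write $F=\sum_I f_I\mathbf 1_I$. Here $I$ ranges over the assignments of nodes to at most $d$ of the positions $2,\dots,n-1$, the $f_I$ are vectors, and $\mathbf 1_I$ indicates that the route contains $I$. We say that $I$ *agrees* with $w$ if each node of $I$ has the type that $w$ prescribes for its position.

For a legal word $w$, let $A_w$ be the matrix indexed by the assignments that agree with $w$, with entries $\mathbb E[\mathbf 1_I\mathbf 1_J]$. The expectation is over a uniformly random route with word $w$. This is a Gram matrix, so it has a unique positive semidefinite square root.

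Suppose that $I$ and $J$ both agree with two legal words $w$ and $w'$. These words have the same number of letters of each type. Hence some permutation of the positions takes $w$ to $w'$ while fixing $1$, $n$ and the positions used by $I$ and $J$. It induces a relabeling of indices that takes $A_w$ to $A_{w'}$ and fixes $I$ and $J$. Therefore the entry $\alpha_{IJ}=A_w^{1/2}(I,J)$ does not depend on $w$. Put $\alpha_{IJ}=0$ if no legal word agrees with both $I$ and $J$.

Let $\hat F$ be the concatenation of the vectors

$$\hat F_I(w)=\sum_J\mathbf 1[I\text{ and }J\text{ agree with }w]\;\alpha_{IJ}f_J .$$

It has degree at most $2d$, and for legal $w$ we have

$$\|\hat F(w)\|^2=\sum_{J,J'}A_w(J,J')\langle f_J,f_{J'}\rangle=\mathbb E\|F\|^2=c(w)-\theta .\qquad\square$$

## 3 Two-lane instances

Section 3.1 defines the instances and finds their optimal values. Section 3.2 describes the words on which we test a certificate. Section 3.3 extends the certificate to some words that are not legal.

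### 3.1 The instances

For $m\ge1$, let $H_m$ be the digraph with vertices $a_j,b_j$ for $0\le j\le m$ and $e_i$ for $0\le i<m$. It has the following arcs:

1. arcs of cost 0 from each of $a_i,b_i$ to each of $a_{i+1},b_{i+1}$, for $i<m$;
2. arcs $(a_i,e_i)$ and $(e_i,a_{i+1})$ of cost 0, for $i<m$;
3. arcs $(a_m,a_0)$ and $(b_m,b_0)$ of cost 1.

In a *two-lane instance* the types are the vertices of $H_m$, and every type has at least one node. Node 1 has type $a_0$ and node $n$ has type $a_m$. The cost $c_{ij}$ is the distance in $H_m$ from the type of $i$ to the type of $j$. These costs are metric and lie in $\{0,1,2\}$.

Choose a representative node of each type, with node 1 representing $a_0$. In a tour or route, we call level $j$ *reversed* if the representative of $b_j$ precedes that of $a_j$. Level 0 is never reversed. Hence at least one of the following cases occurs:

1. Level $m$ is not reversed. We then call the representatives of $a_m,b_m$ a *witness*.
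2. For some $i$, level $i+1$ is reversed and level $i$ is not. We then call the representatives of $a_i,b_i,e_i,a_{i+1},b_{i+1}$ a *witness*.

**Proposition 3.1** *A route that is shortcut to its ends and a witness still costs at least 2. A tour that is shortcut to the depot and a witness still costs at least 3. The optimal values of a two-lane instance are 2 for routes and 3 for tours.*

**Proof.** The shortcut route expands to a walk in $H_m$ of the same cost. This walk goes from $a_0$ to $a_m$ and meets the types of the witness in order. Suppose that it costs at most 1. Deleting its arc of cost 1, if there is one, leaves at most two paths of cost 0, which we call laps. A lap contains at most one of $a_j,b_j$ for each $j$.

In the first case, $a_m$ is on the first lap and $b_m$ is on the second. The walk then cannot end in $a_m$. In the second case, $b_{i+1}$ is on the first lap and $b_i$ is on the second. Then neither lap contains both $a_i$ and $a_{i+1}$, so the walk misses $e_i$. Both cases are contradictory.

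The shortcut tour expands to a closed walk. Its last arc is $(a_m,a_0)$, the only arc entering $a_0$. We delete this arc and apply the same argument.

Finally, the walk

$$a_0\,e_0\,a_1\cdots e_{m-1}\,a_m\;\;a_0\,b_1\cdots b_m\;\;b_0\,a_1\cdots a_m$$

costs 2 and meets all types. It gives a route of cost 2 and a tour of cost 3. □

### 3.2 A family of words

Fix an integer $d\ge1$ and put

$$D=8d,\qquad N=2D+1,\qquad \varepsilon=2^{-d},\qquad \delta=20^{-N}\varepsilon .$$

Let $T$ be the least positive integer such that

$$4DN^32^N\cdot 9^{2D}(5/6)^T\le\delta^2, \tag{4}$$

and let $m=3^T$. Thus $T=O(d)$ and $m=2^{O(d)}$. A further integer $Y$ is fixed below.

The *main variables* $u=(y,K,p)$ are:

1. bits $y_1,\dots,y_{m-1}$, together with the constants $y_0=0$ and $y_m=1$;
2. the $N$ incidence bits of a set $K\subseteq[N]$;
3. pointers $p_0,\dots,p_{m-1}\in[N]$.

We call $i$ a *switch* if $y_i\ne y_{i+1}$. The bits $y$ will describe two laps, which miss $e_i$ at every switch $i$. The set $K$ lists the extra laps, and $p_i$ says which extra lap visits $e_i$. Accordingly, we call $u$ *admissible* if $p_i\in K$ for all $i$.

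To correct the number of letters of each type, we use further variables. A *bank with parameters $(r,s)$* consists of $(r+1)^2$ *surplus variables*, with values in $\{0,\dots,(s+1)Y\}$, and of

$$b(r,s)=(s+1)\big((r+1)^2+1\big)$$

binary *deficit variables*. We use an inner bank $(z,\beta)$ with parameters $(2D,1)$ and an outer bank $(z',\beta')$ with parameters $(D,s_0)$, where $s_0=b(2D,1)$. The surplus variables are $z,z'$ and the deficit variables are $\beta,\beta'$. We write $|z|$ for the sum of the entries of $z$, and likewise for the other three vectors. Let $M$ be 1 plus $Y$ times the total number of deficit variables.

The word $w(u,z,\beta,z',\beta')$ is the concatenation of four parts.

1. *Two laps.* In the first lap, let $g_j=a_j$ if $y_j=0$ and $g_j=b_j$ otherwise. In the second lap, let $g_j$ be the other of these two letters. For $j=0,\dots,m$ in turn, a lap contains:
   - the letter $g_j$;
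   - a window of $Y$ letters for each deficit variable, filled with $a_m$ if that variable is 1 and $g_j=a_j$, and with $g_j$ otherwise;
   - if $j<m$, one more letter, which is $e_j$ if $(g_j,g_{j+1})=(a_j,a_{j+1})$, and $g_j$ otherwise.
2. *A block for each $t\in[N]$,* with places $0,\dots,m$. If $t\notin K$, all its letters are $a_m$. If $t\in K$, place $i$ holds $e_i$ when $i$ is a switch with $p_i=t$, and it holds $a_i$ otherwise.
3. *A field of $(s_0+1)Y$ letters for each surplus variable and each $j<m$.* If the variable has value $\zeta$, the field holds $\zeta$ copies of $a_j$ followed by copies of $a_m$.
4. *A tail* of letters $a_m$, which brings the length to $n$.

The first three parts have length at most $\Lambda Y$, for an integer $\Lambda=2^{O(d)}$ that does not depend on $Y$. We take $Y=\lfloor(n-1)/\Lambda\rfloor$. From now on we assume that $n\ge2^{Cd}$, where $C$ is a sufficiently large absolute integer constant. Then $Y\ge n/(2\Lambda)$ and $Y\ge N$.

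Let $I(n,d)$ be the two-lane instance with

- $M$ nodes of type $a_i$, $M+1$ nodes of type $b_i$ and one node of type $e_i$, for each $i<m$;
- $M$ nodes of type $b_m$;
- all the remaining nodes, at least $M$ of them, of type $a_m$.

The words have the following properties.

**(W1)** *Each letter depends on at most four variables. The word does not depend on $p_i$ when $i$ is not a switch.*

**(W2)** *For all values of the variables, $c(w)\le2^{O(d)}$, independently of $Y$.* Indeed, the word consists of $m\,d^{O(1)}$ runs of equal letters, and all costs are at most 2.

**(W3)** *If all the bank variables are zero, then $c(w)=1+|K|$.* We pay 1 between the two laps and 1 on entering each block $t\in K$. All other steps cost 0.

**(W4)** *The word is legal if $u$ is admissible and*

$$|K|+|z|+|z'|-Y|\beta|-Y|\beta'|=0. \tag{5}$$

To check (W4), let $i<m$. If $i$ is not a switch, then $e_i$ occurs once, in the two laps. If $i$ is a switch, that occurrence is replaced by $a_i$, while one $a_i$ in block $p_i$ is replaced by $e_i$. In both cases $e_i$ occurs once, and the number of letters $a_i$ is $M$ plus the left-hand side of (5). The letters $b_j$ always occur the required number of times, and the length then determines the number of letters $a_m$. Finally, the word starts with $a_0$ and ends with $a_m$.

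### 3.3 Removing the cardinality constraint

We would like to use the certificate on the cheap words in (W3), but these violate (5) when $K\neq\emptyset$. We get around this by evaluating the certificate at a fractional number of windows. The averaging in the following proof is the symmetrization of Minsky and Papert [14]. The essential point is that the factor $2^{r+1}$ does not depend on $Y$.

**Proposition 3.2** *Let $\omega$ be a list of finite-valued variables, and let $\chi(\omega)$ be an integer function of degree at most 1. Let $(z,\beta)$ be a bank with parameters $(r,s)$. Call $(\omega,z,\beta)$ balanced if $\chi(\omega)+|z|=Y|\beta|$. For every vector function $f(\omega,z,\beta)$ of degree at most $r$, there is a function $f^*(\omega)$ of degree at most $r$ such that:*

*(a) $f^*(\omega)$ is determined by $\chi(\omega)$ and the function $f(\omega,\cdot,\cdot)$;*

*(b) if $0\le\chi(\omega)\le Y$, then*

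$$\|f^*(\omega)-f(\omega,0,0)\|\le2^{r+1}\,\frac{\chi(\omega)}{Y}\,\max_\beta\|f(\omega,0,\beta)\|;$$

*(c) if $|\chi(\omega)|\le sY$, then*

$$\|f^*(\omega)\|\le2^{r+1}\max\{\|f(\omega,z,\beta)\|:\ z,\beta\text{ such that }(\omega,z,\beta)\text{ is balanced}\}.$$

**Proof.** Put $b=b(r,s)$. Write $f=\sum_{|S|\le r}f_S(\omega,z)\prod_{l\in S}\beta_l$, where $f_S$ has degree at most $r-|S|$. Let $f_j$ be the average of the $f_S$ with $|S|=j$. For every integer $k$ with $0\le k\le b$, the average of $f(\omega,z,\beta)$ over $|\beta|=k$ equals $\sum_jf_j(\omega,z)\binom kj$. Regard $\binom kj$ as a polynomial in $k$, and define

$$h(\omega,z)=\sum_{j=0}^rf_j(\omega,z)\binom{(\chi(\omega)+|z|)/Y}{j},\qquad f^*(\omega)=h(\omega,0).$$

Both functions have degree at most $r$, and (a) holds.

*Proof of (b).* We have $f_0(\omega,0)=f(\omega,0,0)$. The vector $f_j(\omega,0)$ is the $j$-th forward difference, at $k=0$, of the averages above. Its norm is therefore at most $2^j\max_\beta\|f(\omega,0,\beta)\|$. Since $|\binom qj|\le q$ for $0\le q\le1$ and $j\ge1$, part (b) follows.

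*Proof of (c).* Split the surplus variables into $r+1$ groups of $r+1$ variables. Draw all of them independently and uniformly from $\{sY,\dots,sY+Y-1\}$. For a set $L$ of groups, let $z_L$ keep the values in these groups and set the others to zero. The function $L\mapsto h(\omega,z_L)$ has degree at most $r$, so (2) gives

$$f^*(\omega)=\sum_{L\ne\emptyset}(-1)^{|L|+1}\,\mathbb E\,h(\omega,z_L). \tag{6}$$

Fix $L\neq\emptyset$, and condition on the event that $Y$ divides $\chi(\omega)+|z_L|$. Any $r$ coordinates leave out some variable in the groups of $L$, and that variable is uniform modulo $Y$. So the conditioning does not change the joint distribution of any $r$ coordinates. Hence it does not change $\mathbb E\,h(\omega,z_L)$.

On this event, $k=(\chi(\omega)+|z_L|)/Y$ is an integer with

$$0\le k\le s+(r+1)^2(s+1)\le b .$$

Thus $h(\omega,z_L)$ is an average of values of $f$ at balanced points. Since (6) has fewer than $2^{r+1}$ terms, part (c) follows. □

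We now apply this result twice.

**Proposition 3.3** *Suppose that (3) holds on $I(n,d)$, with $\theta=1+\varepsilon$ and $F$ of degree at most $d$. Then there is a vector function $G(y,K,p)$ of degree at most $D$, which does not depend on $p_i$ when $i$ is not a switch, such that*

$$\Big|\,\|G(y,K,p)\|^2-(|K|-\varepsilon)\Big|\le\delta\qquad\text{for all admissible }(y,K,p). \tag{7}$$

**Proof.** Let $\hat F$ be given by Proposition 2.2, and put $f=\hat F(w(u,z,\beta,z',\beta'))$. By (W1), $f$ has degree at most $8d=D$.

First apply Proposition 3.2 to $f$ and the outer bank, with

$$\omega=(u,z,\beta),\qquad\chi(\omega)=|K|+|z|-Y|\beta| .$$

We always have $|\chi(\omega)|\le s_0Y$. Let $u$ be admissible. By (W4), the balanced points give legal words, and on these $\|f\|^2=c(w)-\theta\le2^{O(d)}$ by (W2). Part (c) therefore gives $\|f^*(u,z,\beta)\|\le2^{O(d)}$ for all $z$ and $\beta$.

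Now consider the scalar function

$$q(u,z,\beta)=\|f^*(u,z,\beta)\|^2-c\big(w(u,z,\beta,0,0)\big)+\theta ,$$

which has degree at most $2D$. For admissible $u$, its absolute value is at most $2^{O(d)}$. If in addition $|K|+|z|=Y|\beta|$, then $q(u,z,\beta)=0$. Indeed, part (b) then gives $f^*(u,z,\beta)=f(u,z,\beta,0,0)$, and the corresponding word is legal.

Next apply Proposition 3.2 to $q$ and the inner bank, with $\omega=u$ and $\chi(u)=|K|\le Y$. For admissible $u$, part (c) gives $q^*(u)=0$. Part (b) then gives

$$|q(u,0,0)|\le2^{O(d)}/Y .$$

The constant in this exponent does not depend on $Y$ or $C$. So the right-hand side is at most $\delta$ when $C$ is large enough.

Put $G(u)=f^*(u,0,0)$. Inequality (7) follows from (W3). The statement about the pointers follows from (W1) and part (a). □

## 4 Comparing with the optimal value

In this section we show that no function $G$ as in Proposition 3.3 exists. For $0\le i<m$, let $y^i$ be the string with $y^i_j=0$ for $j\le i$ and $y^i_j=1$ for $j>i$. Its only switch is $i$.

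We first show that functions of low degree cannot locate a switch. Related degree bounds for ordered search were given by Buhrman and de Wolf [2] and by Bun and Voronova [3]. We need a version with exponential decay.

**Proposition 4.1** *Let $m=3^T$. Let $\varphi_0,\dots,\varphi_{m-1}$ be nonnegative functions of $y$ of degree at most $k$, such that $\sum_i\varphi_i(y)\le1$ for all $y$. Then $\varphi_i(y^i)\le9^k(5/6)^T$ for some $i$.*

**Proof.** Form a binary tree of integer intervals with root $[0,m]$. The children of $[j,j+3\ell]$ are $[j,j+\ell]$ and $[j+2\ell,j+3\ell]$. There are $2^T$ leaves, each of the form $[i,i+1]$. Mark every internal interval, independently and uniformly, with *left*, *right* or *both*.

We define recursively a binary string on each interval, starting with 0 and ending with 1. A leaf has the string $01$. For an internal interval, the string is:

- for *left*, the string of the left child followed by ones;
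- for *right*, zeros followed by the string of the right child;
- for *both*, the strings of the two children, with any places between them set to zero.

Let $y$ be the string of the root. Call a leaf *alive* if the mark of each of its ancestors is either *both* or the direction towards that leaf. This has probability $(2/3)^T$. Since $\sum_i\varphi_i(y)\le1$, one of the $2^T$ leaves, say $[i,i+1]$, satisfies

$$\mathbb E\big[\varphi_i(y)\mid[i,i+1]\text{ is alive}\big]\le2^{-T}(3/2)^T=(3/4)^T .$$

Fix the marks of the non-ancestors of this leaf so that the inequality still holds. What remains random is a uniform vector $\sigma\in\{0,1\}^T$, which records the ancestors marked *both*.

Each bit $y_j$ depends on at most one coordinate of $\sigma$. For $j\in\{i,i+1\}$ it is constant. Otherwise, take the smallest ancestor that contains $j$. Since the leaf is alive, $y$ agrees with the string of this ancestor. So $y_j$ is determined by the mark of this ancestor and the fixed string of its other child.

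Hence $\psi(\sigma)=\varphi_i(y(\sigma))$ is nonnegative, has degree at most $k$, and has mean at most $(3/4)^T$. Each Fourier coefficient of a nonnegative function is at most its mean in absolute value. Since $y(0)=y^i$, we obtain

$$\varphi_i(y^i)=\psi(0)\le(3/4)^T\sum_{j\le k}\binom Tj\le(3/4)^T\,9^k\,(10/9)^T=9^k(5/6)^T.\qquad\square$$

**Proposition 4.2** *Let $d\ge1$ and $n\ge2^{Cd}$. On $I(n,d)$, every symmetric formulation of size at most $n^{d/4}$ gives a bound less than $2+2^{-d}$ for tours, and less than $1+2^{-d}$ for routes.*

**Proof.** Suppose not. Since $c_{n1}=1$, Proposition 2.1 gives (3) with $\theta=1+\varepsilon$. Let $G$ be given by Proposition 3.3. By (7), $\|G\|^2\le N$ at all admissible points. We reach a contradiction in three steps.

*1. Finding a pointer of small influence.*

Fix $y$, a set $K$ and two distinct elements $t,t'\in K$. Let $p$ be uniform on $\{t,t'\}^m$, and let $p^{(i)}$ be $p$ with its entry $p_i$ changed to the other value. All these points are admissible. As $G$ has degree at most $D$, Parseval's identity on this cube gives

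$$\sum_i\mathbb E\,\|G(y,K,p)-G(y,K,p^{(i)})\|^2\le4D\,\mathbb E\,\|G(y,K,p)\|^2\le4DN .$$

Let $\varphi_i(y)$ be the sum, over all choices of $K,t,t'$, of the $i$-th term on the left. These functions are nonnegative and have degree at most $2D$ in $y$. Their sum is at most $4DN^32^N$. By Proposition 4.1 and (4), there is an $i$ with $\varphi_i(y^i)\le\delta^2$.

At $y=y^i$, the only pointer on which $G$ depends is $p_i$. Let $G_t(K)$ be its value when $p_i=t$. Each $G_t$ has degree at most $D$, and

$$\|G_t(K)-G_{t'}(K)\|\le\delta\qquad\text{whenever }t,t'\in K. \tag{8}$$

*2. Eliminating the pointer.*

Expand $G_t$ in the incidence bits of the complement of $K$:

$$G_t(K)=\sum_{S\subseteq[N]\setminus K,\ |S|\le D}\gamma_{t,S},\qquad \gamma_{t,S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,G_t([N]\setminus S').$$

If $t,t'\notin S$, then (8) gives $\|\gamma_{t,S}-\gamma_{t',S}\|\le2^{|S|}\delta$. For each $S$ with $|S|\le D$, choose an element $t(S)\notin S$. Define, for every $K\subseteq[N]$,

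$$Q(K)=\sum_{S\subseteq[N]\setminus K,\ |S|\le D}\gamma_{t(S),S}.$$

The function $Q$ has degree at most $D$. If $t\in K$, then $t$ lies in none of the sets $S$ in this sum. Hence

$$\|Q(K)-G_t(K)\|\le\sum_{S\subseteq[N]}2^{|S|}\delta=3^N\delta\qquad\text{for } t\in K. \tag{9}$$

*3. Extrapolating to no extra lap.*

Let $E(K)=\|Q(K)\|^2-|K|+\varepsilon$. For $K\ne\emptyset$, inequalities (7) and (9) give

$$|E(K)|\le\delta+3^N\delta\,\big(2\sqrt N+3^N\delta\big)\le10^N\delta .$$

The degree of $E$ is at most $2D<N$. By (2),

$$|E(\emptyset)|\le(2^N-1)\,10^N\delta<\varepsilon .$$

But $E(\emptyset)=\|Q(\emptyset)\|^2+\varepsilon\ge\varepsilon$, a contradiction. □

Now take $d=\lfloor(\log n)/C\rfloor$ and $\kappa=1/(8C)$. For large $n$ we have $n^{d/4}\ge n^{\kappa\log n}$ and $2^{-d}\le n^{-\kappa}$. Together with Proposition 3.1, this gives our main result.

**Proposition 4.3** *There is a constant $\kappa>0$ such that, for every sufficiently large $n$, some metric instance on $n$ nodes with costs in $\{0,1,2\}$ has the following properties.*

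1. *The optimal tour costs 3, and every symmetric semidefinite formulation for tours of size at most $n^{\kappa\log n}$ gives a bound of at most $2+n^{-\kappa}$.*
2. *The optimal route costs 2, and every symmetric semidefinite formulation for routes of size at most $n^{\kappa\log n}$ gives a bound of at most $1+n^{-\kappa}$.*

Consider $t\ge1$ rounds of the Reformulation-Linearization Technique [19], or of the Lasserre hierarchy [12], applied to all the variables of EC-MCF++. The result has size $n^{O(t)}$. It is symmetric, because a relabeling permutes its inequalities, or the rows and columns of its moment and localizing matrices. This yields

**Proposition 4.4** *There is a constant $\kappa'>0$ such that EC-MCF++, after at most $\kappa'\log n$ rounds of either procedure, has worst-case ratio at least $3/2-o(1)$ on metric instances.*

## 5 Comparing with formulations with precedence variables

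In this section we show that linear models become exact on our instances if we relax the size restriction, or, for a smaller value of $d$, the symmetry restriction. We describe the models for tours. The same arguments apply to routes, with 2 in place of 3.

For $S\subseteq V$ and an integer $L$, let $\mathcal E(S,L)$ be the family of all conjunctions of

- at most $L$ statements "$i$ precedes $j$", with $i,j\in S$, and
- at most seven statements "node $i$ is in position $h$", with $i\in V$.

It has at most $(|S|^2+1)^L(n^2+1)^7$ members.

For a union $\mathcal E$ of such families, let $\mathrm{LP}(\mathcal E)$ be the following model. It has a nonnegative variable for each event in $\mathcal E$. The vector of these variables must lie in the affine hull of the 0/1 vectors defined by the tours. The arc variable $x_{ij}$ is the sum over $h$ of the variables for "$i$ is in position $h$ and $j$ is in position $h+1$", where position $n+1$ means position 1. This is a linear formulation of size $|\mathcal E|$.

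Consider a two-lane instance. Suppose that $\mathcal E\supseteq\mathcal E(S,L)$, where $L\ge\lceil\log m\rceil+1$ and $S$ contains node 1 and a node of every type $a_j$ and $b_j$. We claim that $v(\mathrm{LP}(\mathcal E))=3$.

Choose the representatives of these types in $S$. Given a tour, test whether level $m$ is reversed. If it is, use bisection to find a level $i$ that is not reversed while level $i+1$ is. This finds a witness with at most $L$ precedence tests. Partition the tours into cells according to the outcomes of the tests and the positions of the at most five witness nodes.

Within a cell, the depot and the witness cut the tour into segments with known ends and positions. To an arc $(i,j)$ in the segment that starts at node $k$, assign the reduced cost

$$c_{ki}+c_{ij}-c_{kj}\ge0,\qquad\text{where }c_{kk}=0 .$$

These reduced costs telescope. Their sum is the cost of the tour minus the cost of the shortcut tour. The latter cost is constant on the cell, and it is at least 3 by Proposition 3.1.

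Specifying a cell, and an arc in a given position, is an event of $\mathcal E(S,L)$. So the cost of the tour minus 3 is a nonnegative combination of indicators of events in $\mathcal E$. This identity extends to the affine hull, which proves the claim.

If we take $S=V$ and $L=\lceil\log n\rceil+1$, the family of events is closed under relabeling. We obtain

**Proposition 5.1** *There is a symmetric linear formulation of size $n^{O(\log n)}$ that is exact on every two-lane instance with $n$ nodes. Hence, for each fixed $\alpha$ with $1\le\alpha<3/2$, the least size of a symmetric formulation with ratio at most $\alpha$ on all two-lane instances is $n^{\Theta(\log n)}$. This holds for linear and for semidefinite formulations. For routes, it holds for each fixed $\alpha$ with $1\le\alpha<2$.*

Kaibel et al. [11] used families of hash functions to show that symmetry can increase the size of an exact formulation. A similar use of random sets shows that symmetry can also cost a constant factor in the bound.

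**Proposition 5.2** *Let $n$ be large, let $d=\lfloor\sqrt{\log n}\rfloor$, and let $\mathcal F_n$ consist of all relabelings of $I(n,d)$ by $\Gamma$. There is a linear formulation of size $n^{O(1)}$ that gives the optimal value 3 on every instance of $\mathcal F_n$. Every symmetric semidefinite formulation of size at most $n^{d/4}$ gives less than $2+2^{-d}$ on every instance of $\mathcal F_n$.*

**Proof.** A symmetric formulation gives the same bound on all members of $\mathcal F_n$. So the second statement follows from Proposition 4.2.

For the first statement, recall that $C$ is large, so that $m\le2^{Cd}$ and every type $a_j$ or $b_j$ has at least $2^{-Cd}n$ nodes. Let $S$ consist of node 1 and $2^{2Cd+2}$ independent uniformly random nodes. For a fixed instance, the probability that $S$ misses one of these types is at most

$$2^{Cd+2}\exp(-2^{Cd+2})\le1/2 .$$

Draw $n^2$ such sets independently. Since $|\mathcal F_n|\le n!<2^{n^2}$, there is an outcome in which every instance has a set that meets all its types $a_j$ and $b_j$.

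Let $\mathcal E$ be the union of the families $\mathcal E(S,Cd+1)$ over these $n^2$ sets. By the claim above, $\mathrm{LP}(\mathcal E)$ is exact on $\mathcal F_n$. Its size is $n^{O(1)}2^{O(d^2)}=n^{O(1)}$. □

## 6 Conclusions

Table 1 summarizes the ratios obtained, for tours.

| Formulation | Size | Instances | Ratio |
|---|---|---|---|
| Every symmetric semidefinite model | at most $n^{\kappa\log n}$ | a two-lane instance | at least $3/2-o(1)$ |
| A symmetric linear model | $n^{O(\log n)}$ | all two-lane instances | 1 |
| Every symmetric semidefinite model | at most $n^{\lfloor\sqrt{\log n}\rfloor/4}$ | $\mathcal F_n$ | at least $3/2-o(1)$ |
| A non-symmetric linear model | $n^{O(1)}$ | $\mathcal F_n$ | 1 |

Table 1: Size, symmetry and quality of the bound.

On the benchmark instances of [9], the best models leave gaps of about one percent or less. Our results show that no compact symmetric model can guarantee such gaps on all metric instances. Whatever commodities, position indices, precedence variables or semidefinite constraints it uses, the gap as measured in [9] is at least $1/3-o(1)$ of the optimal value on some instance.

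Two questions remain open. First, the subtour relaxation has worst-case ratio at least 2, and we do not know whether our $3/2$ for tours can be raised to 2. Second, Proposition 5.2 concerns only a special family. We do not know whether non-symmetric compact formulations do better than symmetric ones over all metric instances.
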